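\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Estimating the realized prior sample size for every prior\\ in high-dimensional normal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reimherr, Meng and Nicolae measure a prior by the number of observations that would have the same effect on the posterior mean squared error. They leave open how to estimate this number at the actual data size. We study the problem for a normal mean with known covariance $\Sigma$. Their measure averages over replications of the data, and for some priors it cannot be consistently estimated, however large the dimension. Without the averaging the answer changes: the share of the posterior information due to the prior, for the data at hand, can be consistently estimated for all priors, uniformly in the true mean, if and only if $d_*=(\tr\Sigma)^2/\tr(\Sigma^2)\to\infty$. Errors here are scaled by one plus the standardized shift of the posterior mean. Our estimator is explicit, refits the posterior at most $d_*^{1/4}$ times, and has error $O(d_*^{-1/8})$. For log-concave priors it also estimates the averaged measure. The method needs no continuity or stability, so it estimates the realized squared error of \emph{any} measurable estimator of the mean. For $\Sigma=I_d$ it gives confidence intervals of length $O(d^{3/8})$, in place of Scheff\'e's $d^{1/2}$, for a unit contrast selected by \emph{any} rule that can be rerun. At a fixed small relative accuracy its failure probability is then minimax optimal up to a logarithmic factor. For the mean of i.i.d.\ data with only two moments, a related estimator works at most sample sizes when the sample size and the effective rank are large.
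\end{abstract}

\section{Motivation and Three Examples}\label{sec:intro}

After a Bayesian analysis, one would like to know what the prior did to it. It is easy to see how far the prior moved the estimate. It is much harder to tell whether the move was towards the truth, because the only evidence about the truth is the data that produced the move.

\citet{RMN} turn this question into a number. Let $U_\pi(k)$ be the posterior mean squared error (MSE) about the true parameter under a prior $\pi$, averaged over data sets of size $k$. Given a baseline prior $\pi_b$, their \emph{prior sample size} (PSS) $M(k)$ solves
\begin{equation}\label{e:rmn}
U_{\pi_b}(k+M(k))=U_\pi(k).
\end{equation}
It is negative when the prior is harmful. The quantity of interest is $M(n)/n$, where $n$ is the actual sample size. Their theory covers subsamples of size $k=O(n^{1/2})$ and priors that behave like conjugate ones. They reach $k=n$ by a normal approximation or by extrapolating a slope, and they list both a reliable estimate at $k=n$ and an extension to high dimensions as open problems.

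We show that, for normal data, the second problem holds the solution to the first. In high dimensions the effect of \emph{every} prior on the analysis actually performed can be estimated from the same data. The prior may be multimodal, singular or badly wrong.

\subsection{From Prior Sample Size to Loss Estimation}

The sample sizes of \citet{Clarke}, \citet{Morita} and \citet{Neu} describe a prior before the data are seen. \citet{WC} adapt \eqref{e:rmn} to the MSE of the posterior mean, evaluated at an estimated parameter. \citet{Jones} condition on the observed data and compare posteriors in Wasserstein distance, which measures how much a prior changes the inference. \citet{Das} review these proposals. We know of no earlier result giving consistent estimation, for arbitrary priors, of a full-sample PSS that refers to the true parameter.

The obstacle is an old one: estimating the loss of an estimator from the data used to compute it \citep{FW}. The unbiased risk estimate of \citet{Stein} needs weak differentiability. Its accuracy as an estimate of the loss is governed by the Jacobian of the estimator \citep{BZ}, and it works well for Lipschitz estimators. Methods that add noise to the data \citep{Breiman,Tian,OLT} avoid derivatives. For a completely arbitrary estimator, however, their guarantees concern the fit to the \emph{noisier} data, which may be unrelated to the fit that was reported.

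The same difficulty appears in inference after selection. The simultaneous intervals of \citet{Scheffe} protect against every selected contrast, but their length is of order $d^{1/2}$ standard errors in dimension $d$. The worst-case order is the same for the intervals of \citet{Berk}. Shorter intervals use the structure of the selection rule \citep{Lee}, or require that the selection be made on randomized data \citep{RY}. Our main tool, Theorem~\ref{t:contrast}, needs neither.

Its ingredients are familiar. We use the noise splitting of the papers just cited, the projections of \citet{Kac} and their tolerant version \citep{Crammer}, and the random stopping time used in online-to-batch conversion \citep{HW}. What we believe to be new is to run these projections backwards along a path of added noise. The law of the path changes little under a shift in time, and this carries a guarantee from the perturbed data sets to the unperturbed one.

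\subsection{What the Normal Model Reveals}\label{sec:ex}

Take $n$ observations from $N(\theta,I_d)$ and a flat baseline, so that $U_{\pi_b}(k)=2d/k$. Under the conjugate prior $N(\mu,I_d/m)$, the calculation of \citet{RMN} gives
\[
\frac{n}{n+M(n)}=\frac{2+r(1+\Delta^2)}{2(1+r)^2},\qquad r=\frac mn,\quad \Delta^2=\frac{m|\theta-\mu|^2}{d}.
\]
The only unknown is $\Delta^2$. For bounded $r$ and $\Delta$, the statistic $m|\bar X_n-\mu|^2/d-r$ estimates it with error of order $d^{-1/2}$. With $r$ fixed, more observations do not reduce this error, but more dimensions do.

Dimension alone is not enough. Let $n=1$, and put prior masses at $0$ and $d^{1/2}e_1$ in the ratio $1:e^{d/2}$. The posterior essentially picks one of the two points according to the sign of the first coordinate. When $\theta$ is near zero, $U_\pi(1)$ depends on the probability of that sign, which one observation cannot reveal. Yet we can see which point was picked, and so the error actually incurred is easy to estimate. This suggests removing the average over replications.

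Even then the usual tool can fail. Let $X\sim N(0,I_d)$, draw $\lceil e^{d/2}\rceil$ points $c_l$ from $N(0,4I_d)$, and give them prior masses proportional to $e^{|c_l|^2/2}$. The posterior weights are proportional to $e^{c_l^\top X}$, as in the random energy model at low temperature. By the Poisson--Dirichlet limit for that model \citep[Chapter 9]{Bovier}, the largest weight exceeds any fixed number below one with probability bounded away from zero. Also $\max_l c_l^\top X\approx2d$ and $\max_l|c_l|^2=O_p(d)$. When one weight is close to one, the total posterior variance $V$ is a small multiple of $d$, and the posterior mean $a$ has $a^\top X\approx 2d$. Stein's estimate of $|a-\theta|^2$ then has error
\[
2V-2a^\top X+|X|^2-d\le-3d,
\]
which is of the same order as the loss.

Our results explain all three examples. For a normal mean with known covariance:
\begin{description}
\item[(I)] the realized PSS can be estimated for every prior as the effective dimension grows (Theorems~\ref{t:contrast} and \ref{t:pss});
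\item[(II)] growth of the effective dimension is necessary, and for spherical errors our bound on the probability of a fixed small error is optimal up to a logarithm (Theorem~\ref{t:lower});
\item[(III)] the averaged PSS cannot be estimated for all priors when $k$ is comparable to $n$, but at $k=n$ it agrees with the realized PSS for log-concave priors in high effective dimension (Theorem~\ref{t:avg}).
\end{description}
Section~\ref{sec:form} defines the target and the procedure, and Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:beyond} treats the averaged PSS and data that are not normal. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{A Post-Data Formulation of Prior Sample Size}\label{sec:form}

\begin{assumption}\label{a:normal}
The data have a sufficient statistic $X\sim N(\theta,\Sigma)$, where $\theta\in\R^d$ is unknown and $\Sigma$ is known and positive definite.
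\end{assumption}

This covers full-rank normal linear models with known error covariance, including serially or spatially dependent errors. Other positive definite quadratic losses are handled by a linear change of parameter. We write $|\cdot|$ for the Euclidean norm, and
\[
\tau=\tr\Sigma,\qquad \omega=\{\tr(\Sigma^2)\}^{1/2},\qquad d_*=\tau^2/\omega^2 .
\]
The \emph{effective dimension} $d_*$ lies between $1$ and $d$. It equals $d$ when $\Sigma$ is a multiple of the identity.

\subsection{Define the Realized Share}

Let $\pi$ be any prior, possibly improper, whose marginal density is finite everywhere. Let $a(X)$ be the posterior mean and $V(X)$ the trace of the posterior covariance. The posterior MSE about the true value is
\[
D=\int|\vartheta-\theta|^2\,\pi(d\vartheta\mid X)=V(X)+|a(X)-\theta|^2 .
\]
The flat baseline with $k/n$ times the present information has $U_{\pi_b}(k)=2\tau n/k$. We define the \emph{realized} PSS $M_{\rm obs}$ by $U_{\pi_b}(n+M_{\rm obs})=D$. This is \eqref{e:rmn} with the expectation on its right side removed. It is convenient to work with
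\begin{equation}\label{e:share}
S=\frac{n}{n+M_{\rm obs}}=\frac{D}{2\tau},\qquad \bar S=\E_\theta S=\frac{n}{n+M(n)} .
\end{equation}
Thus $1-S$ is the share of the posterior information contributed by the prior. It is negative when the prior has done harm.

Put $v(X)=a(X)-X$ and $u(X)=v(X)/|v(X)|$, taking any fixed unit vector when $v(X)=0$. The observable quantity $\kappa=|v(X)|/\tau^{1/2}$ is the standardized shift caused by the prior. Expanding the square gives
\begin{equation}\label{e:expand}
D=V+|v|^2+2v^\top(X-\theta)+|X-\theta|^2 .
\end{equation}
The last term has mean $\tau$ and variance $2\omega^2$. Everything therefore depends on estimating $u(X)^\top\theta$, a contrast chosen by the data.

\subsection{A Finite-Sample Procedure for Normal Data}\label{sec:proc}

Let $u$ be any measurable map from $\R^d$ to its unit sphere. Choose an integer $N\ge1$, a step $s>0$ and a tolerance $t\ge0$.
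\begin{enumerate}
\item Draw $J$ uniformly from $\{0,\dots,N-1\}$ and $G_1,G_2,\ldots$ from $N(0,I_d)$, independently of each other and of the data.
\item Set $X_0=X$. For $j=1,\dots,J$, compute
\[
X_j=X_{j-1}+s^{1/2}\Sigma G_j,\qquad Y_j=X_j-s^{-1/2}G_j,\qquad u_j=u(X_j).
\]
\item Set $\hat\theta_J=X_J$. For $j=J,\dots,1$, let $\hat\theta_{j-1}$ be the Euclidean projection of $\hat\theta_j$ onto the slab
\[
\{\vartheta:\ |u_j^\top(\vartheta-Y_j)|\le t\}.
\]
\item Return $\hat\theta=\hat\theta_0$. For the PSS, report
\begin{equation}\label{e:hatS}
\hat S=\frac{V+|v|^2+2v^\top(X-\hat\theta)+\tau}{2\tau},
\end{equation}
where $V$ and $v$ are evaluated at the original $X$.
\end{enumerate}

The idea is as follows. The vector $Y_j$ is very noisy but almost independent of $X_j$, so $u_j^\top Y_j$ is almost free of selection bias. Whenever $\hat\theta_j$ is badly wrong in the direction $u_j$, the projection removes a large part of $|\hat\theta_j-\theta|^2$. This can happen only a few times, so $\hat\theta_j$ is accurate in the direction $u_j$ for most $j\ge1$. The case we need is $j=0$. But $|X-\theta|^2$ already fluctuates by about $\omega$, and a path that adds less than this cannot be reliably told from its own shift. Hence $j=0$ cannot be exceptional.

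\section{Theoretical Guarantees}\label{sec:theory}

Probabilities and expectations below are over the data and the auxiliary draws, at a fixed $\theta$. We use two tunings. The \emph{point tuning} is
\[
N=\lceil d_*^{1/4}\rceil,\qquad s=(N\omega)^{-1},\qquad t=0.
\]
For $\alpha\in(0,1)$, put $L=\log(12/\alpha)$ and $\varepsilon=L^{3/8}\alpha^{-1/4}d_*^{-1/8}$. The \emph{interval tuning} is
\[
N=\big\lceil(\sqrt{10}\,\alpha\varepsilon^2)^{-1}\big\rceil,\qquad s=(2N\omega L^{1/2})^{-1},\qquad t=(8L/s)^{1/2}.
\]

\begin{theorem}\label{t:contrast}
Under Assumption~\ref{a:normal}, the following hold for every measurable map $u$ into the unit sphere and every $\theta\in\R^d$.
\begin{description}
\item[(A)] With the point tuning, $\E_\theta|u(X)^\top(\hat\theta-\theta)|\le3d_*^{-1/8}\tau^{1/2}$.
\item[(B)] With the interval tuning, if $\varepsilon\le1$, then
$\Pr_\theta\{|u(X)^\top(\hat\theta-\theta)|>14\varepsilon\tau^{1/2}\}\le\alpha$.
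\end{description}
\end{theorem}

When $\Sigma=I_d$ and $\alpha$ is fixed, the error is of order $d^{3/8}$. The naive estimate $u(X)^\top X$ can be wrong by $d^{1/2}$, as the case $u(X)=X/|X|$, $\theta=0$ shows. So all but a vanishing fraction of the worst-case selection bias can be removed, whatever the rule. The rule is used only through its values at $X$ and at fewer than $N$ other points.

\begin{theorem}\label{t:pss}
Under Assumption~\ref{a:normal}, the following hold for every prior with finite marginal density and every $\theta\in\R^d$.
\begin{description}
\item[(A)] With the point tuning, $\E_\theta\{|\hat S-S|/(1+\kappa)\}\le4d_*^{-1/8}$.
\item[(B)] With the interval tuning, if $\varepsilon\le1$, then the interval $\hat S\pm\varepsilon(1+14\kappa)$ contains $S$ with probability at least $1-2\alpha$.
\end{description}
Both statements remain true when $a$ and $V\ge0$ are arbitrary measurable functions.
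\end{theorem}

Since $\kappa\le(2S)^{1/2}+|X-\theta|/\tau^{1/2}$, we have $\kappa=O_p(1+S^{1/2})$. Define $\hat M$ by $\hat S=n/(n+\hat M)$. Then, along any sequence of problems with $d_*\to\infty$ and $M_{\rm obs}=O_p(n)$,
\[
\frac{n+\hat M}{n+M_{\rm obs}}=1+O_p(d_*^{-1/8}).
\]
Taking $V=0$ gives an estimate of the realized loss $|a(X)-\theta|^2$ of an arbitrary estimator. This includes best subset selection and estimators with data-driven tuning.

To describe what any method can achieve, define the minimax error probability
\[
\mathcal E_\Sigma(\eta)=\sup_\pi\ \inf_{\tilde S}\ \sup_\theta\ {\Pr}_\theta\{|\tilde S-S|>\eta(1+\kappa)\}.
\]
The estimator $\tilde S$ may be randomized, may depend on $\pi$ in any way, and is subject to no computational limit.

\begin{theorem}\label{t:lower}
There are positive universal constants $c,C,d_0$ such that the following hold under Assumption~\ref{a:normal}, for $0<\eta\le1$.
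\begin{description}
\item[(A)] For every $\Sigma$,
\[
1-3(\eta d_*)^{1/2}\ \le\ \mathcal E_\Sigma(\eta)\ \le\ C\eta^{-4}d_*^{-1/2}\log^{3/2}(12d_*).
\]
Hence $\mathcal E_\Sigma(\eta)\to0$ for every $\eta>0$ if and only if $d_*\to\infty$.
\item[(B)] If $\Sigma=I_d$, $d\ge d_0$ and $\eta\le1/500$, then
$\mathcal E_\Sigma(\eta)\ge c\min(1,\eta^{-3/2}d^{-1/2})$.
\item[(C)] Under the conditions of (B), there is a measurable map $u$ into the unit sphere such that every estimator $\tilde\psi$ satisfies
\[
\sup_\theta{\Pr}_\theta\{|\tilde\psi-u(X)^\top\theta|>\eta d^{1/2}\}\ge c\min(1,\eta^{-3}d^{-1/2}).
\]
\end{description}
\end{theorem}

For spherical errors and a fixed small $\eta$, the best possible error probability is therefore $d^{-1/2}$ up to a factor $\log^{3/2}d$, and our procedure attains it. Part (B) also shows that the accuracy $d^{-1/2}$ of the conjugate example is unattainable for general priors.

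\section{Averaged Losses and Non-Normal Data}\label{sec:beyond}

\subsection{Returning to the Averaged Measure}

The next result concerns the original definition \eqref{e:rmn}, with a flat baseline.

\begin{theorem}\label{t:avg}\leavevmode
\begin{description}
\item[(A)] Suppose that we have $n$ observations from $N(\theta,I_d)$, with $d$ larger than a universal constant. For every $k\ge1$ there is a two-point prior such that every estimator $\tilde S$ satisfies
\[
\sup_\theta{\Pr}_\theta\Big\{\Big|\tilde S-\frac{k}{k+M(k)}\Big|>\frac16\Big\}\ge\Phi\big(-\sqrt{n/k}\,\big),
\]
where $\Phi$ is the standard normal distribution function.
\item[(B)] Under Assumption~\ref{a:normal}, if $\pi$ is log-concave, then for every $\theta$,
\[
\{\E_\theta(S-\bar S)^2\}^{1/2}\le4d_*^{-1/4}(1+\bar S)^{1/2}.
\]
\end{description}
\end{theorem}

Part (A) shows that a restriction to $k=o(n)$ is unavoidable in any theory of the averaged PSS that covers all priors. Part (B) and Theorem~\ref{t:pss} show that $\hat M/n-M(n)/n\to0$ in probability for log-concave priors, provided $d_*\to\infty$ and $M(n)=O(n)$. For these priors the posterior mean is Lipschitz, so Stein's estimate is also available.

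\subsection{Dropping Normality}

Theorem~\ref{t:pss}(B) holds for arbitrary measurable functions, so it survives approximation in total variation. Suppose that the posterior is determined by a possibly randomized statistic $X$ whose law is within $\rho$ of $N(\theta,\Sigma)$. Then the coverage is at least $1-2\alpha-\rho$, for any prior with finite posterior MSE.

With no normal approximation at all, the sequence of subsamples can take the place of the noise path. The guarantee is then an average over nearby sample sizes.

\begin{assumption}\label{a:iid}
The observations $O_1,O_2,\ldots$ are i.i.d., and the target is $\theta=\E T_i$, where $T_i=T(O_i)\in\R^d$. The covariance $\Gamma\ne0$ of $T_i$ is finite, and $\tr\Gamma/\|\Gamma\|_{\rm op}\ge d_1$ for a known $d_1\ge1$.
\end{assumption}

Let $a_k$ and $V_k$ be any measurable functions of $O_1,\dots,O_k$. They may be posterior summaries from any prior and any likelihood, correct or not. Put $D_k=V_k+|a_k-\theta|^2$, $v_k=a_k-\bar T_k$ and $u_k=v_k/|v_k|$, with the same convention as before when $v_k=0$. Put also $\tau_k=\tr\Gamma/k$ and $\kappa_k=|v_k|/\tau_k^{1/2}$. Fix $n\ge2$ and $1\le m\le n$, and run the Widrow--Hoff recursion \citep[see][]{CLW}
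\[
\hat\theta_n=\bar T_n,\qquad \hat\theta_{k+1}=\hat\theta_k+\gamma u_ku_k^\top(T_{k+1}-\hat\theta_k),\qquad \gamma=\min\big[1,\{d_1/(nm)\}^{1/2}\big].
\]
With $\hat\Gamma_k$ the unbiased sample covariance, define
\[
\hat D_k=V_k+|v_k|^2+2v_k^\top(\bar T_k-\hat\theta_k)+\tr\hat\Gamma_k/k .
\]
This uses only the $k$ observations from which $a_k$ was computed.

\begin{theorem}\label{t:iid}
Under Assumption~\ref{a:iid},
\[
\frac1m\sum_{k=n}^{n+m-1}\E\frac{|\hat D_k-D_k|}{\tau_k(1+\kappa_k)}\le6\max\Big\{m^{-1/2},\Big(\frac{n}{md_1}\Big)^{1/4}\Big\}.
\]
\end{theorem}

Thus $\hat D_k$ is consistent, on this scale, at all but a vanishing fraction of the sample sizes in any such window with $m\to\infty$ and $md_1/n\to\infty$.

\section{Two Questions and Some Open Problems}\label{sec:disc}

\subsection{Why is the realized quantity easier than its average?}

An average over replications involves outcomes that did not occur. Their probabilities can change substantially when $\theta$ moves by one standard error in a single direction, and such a move cannot be reliably detected. For spherical errors the same move changes $S$ by only about $d^{-1/2}$. \citet{RMN} wanted a measure tied to the observed data, and adopted the average as a compromise. In high dimensions the measure tied to the observed data is the one that can always be estimated.

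\subsection{Why not add noise before the analysis?}

When that is acceptable, it is more accurate. For $\Sigma=I_d$, adding noise of variance $d^{-1/2}$ before selecting a contrast permits its estimation with error of order $d^{1/4}$, by the splitting in \citet{RY}. But this changes the analysis. Theorem~\ref{t:lower}(C) shows that assessing the original analysis is strictly harder: an error of order $d^{1/3}$ can be unavoidable.

\subsection{Limitations and Open Problems}

Our bounds match, up to a logarithm, for the probability of a fixed error. They do not match for the typical size of the error. When $\Sigma=I_d$, the worst-case error for a selected contrast lies between $d^{1/3}$ and $d^{3/8}$, and for the share $S$ it lies between $d^{-1/3}$ and $d^{-1/8}$. We do not know the exact exponents.

The constants are not optimized. The bound in Theorem~\ref{t:contrast}(A) improves on the trivial bound $\tau^{1/2}$ only when $d_*>3^8$, and the intervals need far larger dimensions. We have not studied numerical performance. Coverage is unconditional, and the analysis must be a rule that can be rerun on other inputs. Finally, our results at every sample size need normal or nearly normal data. A counterpart for high-dimensional logistic regression remains open.

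\appendix

\section{Proofs of Theorems~\ref{t:contrast} and \ref{t:pss}}

Write $\delta=Ns$, so that $\delta\omega\le1$ under both tunings. For $r\ge0$, let $P_r$ be the law $N(\theta,\Sigma+r\Sigma^2)$ and $p_r$ its density. Run steps 2 and 3 of the procedure with the fixed horizon $N$ in place of $J$. Then $X_j\sim P_{js}$. For $1\le j\le N$, put
\[
e_j=u_j^\top(\hat\theta_j-\theta),\qquad e_j'=u_j^\top(\hat\theta_{j-1}-\theta),\qquad \xi_j=u_j^\top(Y_j-\theta).
\]

\begin{lemma}\label{l:noise}
For $1\le j\le N$, we have $\E\xi_j^2\le\omega+1/s$ and $\E\exp(s\xi_j^2/8)\le2$.
\end{lemma}

\begin{proof}
The pair $(G_j,X_j)$ is jointly normal with cross-covariance $s^{1/2}\Sigma$. Hence
\[
G_j=s^{1/2}(I+js\Sigma)^{-1}(X_j-\theta)+H_j,
\]
where $H_j$ is centred normal, independent of $X_j$, with covariance at most $I$. Therefore
\[
\xi_j=u_j^\top b_j+\zeta_j,\qquad b_j=js\Sigma(I+js\Sigma)^{-1}(X_j-\theta),\qquad \zeta_j=-s^{-1/2}u_j^\top H_j .
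\]
Given $X_j$, the variable $\zeta_j$ is centred normal with variance at most $1/s$. The vector $b_j$ is centred normal, and
\[
\E|b_j|^2\le\delta^2\tr(\Sigma^3)\le\delta^2\omega^3\le\omega\le1/s .
\]
This proves the first claim. A standard normal $z$ has $\E e^{z^2/4}=\sqrt2$. Diagonalizing the covariance of $b_j$ and using convexity gives $\E\exp(s|b_j|^2/4)\le\sqrt2$. Now use $\xi_j^2\le2|b_j|^2+2\zeta_j^2$ and condition on $X_j$.
\end{proof}

\begin{lemma}\label{l:shift}
Let $0\le r\le\delta$. Then $\int p_0^2/p_r\le\exp(\delta^2\omega^2/2)$. If $\delta\omega=1/(2L^{1/2})$ with $L\ge1$, then also $P_0(p_0>2p_r)\le e^{-L}$.
\end{lemma}

\begin{proof}
Let $x_i$ be the eigenvalues of $r\Sigma$, so that $\sum x_i^2\le\delta^2\omega^2$. Direct integration gives
\[
\int p_0^2/p_r=\prod_i\frac{1+x_i}{(1+2x_i)^{1/2}}\le\prod_i(1+x_i^2)^{1/2}\le\exp(\delta^2\omega^2/2).
\]
Put $y_i=x_i/(1+x_i)$. Under $P_0$, with independent standard normal $z_i$,
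\[
\log\frac{p_0}{p_r}=\frac12\sum_i\{\log(1+x_i)-y_i\}+\frac12\sum_iy_i(1-z_i^2).
\]
Since $\log(1+x_i)-y_i\le x_i^2/2$, the first term is at most $1/16$. Lemma 1 of \citet{LM} states that $\sum y_i(1-z_i^2)>2(L\sum y_i^2)^{1/2}$ has probability at most $e^{-L}$. Outside this event the second term is at most $1/2$, and $9/16<\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:contrast}]
The projection at step $j$ changes only the component along $u_j$, and $e_j'$ is the point of $[\xi_j-t,\xi_j+t]$ nearest to $e_j$. Thus $|\hat\theta_{j-1}-\theta|^2=|\hat\theta_j-\theta|^2-e_j^2+e_j'^2$. Summing over $j$ gives
\begin{equation}\label{e:tele}
\sum_{j=1}^N(e_j^2-e_j'^2)\le|X_N-\theta|^2,\qquad \E|X_N-\theta|^2=\tau+\delta\omega^2\le\tau+\omega .
\end{equation}

Let $F_h(x;G)$ be the error $u(x)^\top(\hat\theta_0-\theta)$ when the procedure has input $x$, horizon $h$ and auxiliary sequence $G$. The formulas in steps 2 and 3 do not depend on the index $j$. Consequently
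\begin{equation}\label{e:shift}
e_j=F_{N-j}(X_j;G_{j+1},G_{j+2},\ldots),
\end{equation}
and the sequence on the right is independent of $X_j$. The error of the actual procedure is $F_J(X;G)$, where $N-J$ is uniform on $\{1,\dots,N\}$. Given $J=N-j$, it is the same function as in \eqref{e:shift}, with the input drawn from $P_0$ in place of $P_{js}$.

(A) Here $t=0$, so $e_j'=\xi_j$, and $1/s=N\omega$. By \eqref{e:tele}, Lemma~\ref{l:noise} and $\tau=\omega d_*^{1/2}$,
\[
\frac1N\sum_{j=1}^N\E e_j^2\le\frac{\tau+\omega}{N}+(N+1)\omega\le\omega(2d_*^{1/4}+3)\le5\tau d_*^{-1/4}.
\]
By \eqref{e:shift}, the Cauchy--Schwarz inequality and Lemma~\ref{l:shift},
\[
\E|F_J(X;G)|\le\frac1N\sum_{j=1}^N\Big(\int\frac{p_0^2}{p_{js}}\Big)^{1/2}(\E e_j^2)^{1/2}\le e^{1/4}\sqrt5\,\tau^{1/2}d_*^{-1/8},
\]
and $e^{1/4}\sqrt5<3$.

(B) If $|\xi_j|\le t$, the interval $[\xi_j-t,\xi_j+t]$ contains zero, so $|e_j'|\le\min(|e_j|,2t)$. If $|\xi_j|>t$, then $|e_j'|\le\max(|e_j|,|\xi_j|)$. In both cases
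\begin{equation}\label{e:mistake}
5t^2\ind\{|e_j|>3t\}\le e_j^2-e_j'^2+6\xi_j^2\ind\{|\xi_j|>t\}.
\end{equation}
The function $ye^{-y}$ decreases for $y\ge1$, and $st^2/8=L\ge1$. Hence
\[
\xi_j^2\ind\{|\xi_j|>t\}\le t^2e^{-L}\exp(s\xi_j^2/8).
\]
Sum \eqref{e:mistake} over $j$, and use \eqref{e:tele}, $\omega\le\tau$ and Lemma~\ref{l:noise}. This gives
\[
\frac1N\sum_{j=1}^N\Pr(|e_j|>3t)\le\frac{2\tau}{5Nt^2}+\frac{12}{5}e^{-L}.
\]
By \eqref{e:shift} and the second part of Lemma~\ref{l:shift},
\begin{equation}\label{e:final}
\Pr\{|F_J(X;G)|>3t\}\le\frac{4\tau}{5Nt^2}+\frac{29}{5}e^{-L}.
\end{equation}
The tuning gives $t^2=16L^{3/2}N\omega=16\alpha\varepsilon^4N\tau$. The first term in \eqref{e:final} is therefore $(20\alpha\varepsilon^4N^2)^{-1}\le\alpha/2$, and the second is $29\alpha/60$. Finally, $\varepsilon\le1$ implies
\[
9t^2\le144(\alpha\varepsilon^4+\varepsilon^2/\sqrt{10})\tau\le196\varepsilon^2\tau .\qedhere
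\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pss}]
By \eqref{e:expand} and \eqref{e:hatS},
\[
|\hat S-S|\le\kappa\,\frac{|u(X)^\top(\hat\theta-\theta)|}{\tau^{1/2}}+|W|,\qquad W=\frac{|X-\theta|^2-\tau}{2\tau},\qquad \E W^2=\frac1{2d_*}.
\]
Part (A) follows from Theorem~\ref{t:contrast}(A). For (B), note that $\varepsilon^2\ge\varepsilon^4\ge1/(\alpha d_*)$. Chebyshev's inequality gives $\Pr(|W|>\varepsilon)\le\alpha$, and Theorem~\ref{t:contrast}(B) completes the proof. Only the measurability of $a$ and $V$ was used.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}

\subsection*{Part (A)}

For the upper bound, take $\alpha=(14/\eta)^4d_*^{-1/2}\log^{3/2}(12d_*)$. We may assume $\alpha<1$. Since $\alpha\ge1/d_*$, we have $L\le\log(12d_*)$ and so $14\varepsilon\le\eta$. Theorem~\ref{t:pss}(B) gives $\mathcal E_\Sigma(\eta)\le2\alpha$.

For the lower bound, take $\pi=N(0,\Sigma)$ and draw $\theta$ from $\pi$. Then $a=X/2$, $V=\tau/2$ and $\E\kappa^2=1/2$. Moreover, $\theta-a\sim N(0,\Sigma/2)$ is independent of $X$. Let $y$ be its coordinate along a leading eigenvector of $\Sigma$, with eigenvalue $\sigma_1$. The density of $y$ is at most $0.57\sigma_1^{-1/2}$.

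Condition on $X$, on any randomization, and on the other eigen-coordinates. The event $|\tilde S-S|\le\eta(1+\kappa)$ confines $y^2$ to an interval of length $4\tau\eta(1+\kappa)$. It therefore confines $y$ to a set of measure at most $4\{\tau\eta(1+\kappa)\}^{1/2}$. Since $\omega^2\le\sigma_1\tau$, we have $\tau/\sigma_1\le d_*$. The event thus has probability at most
\[
2.28\,(1+2^{-1/2})^{1/2}(\eta d_*)^{1/2}\le3(\eta d_*)^{1/2}.
\]

\subsection*{Parts (B) and (C)}

We use a random Gaussian code whose rate equals the capacity of the channel. Codes were used to make a posterior ambiguous, in a different model, by \citet{Elder}.

Work first in $\R^j$. Let $\mathcal C=(c_1,\dots,c_{2^j})$ have independent $N(0,3I_j)$ entries. Given $\mathcal C$, draw $\theta$ from the equal mixture of $N(0,3I_j)$ and the uniform distribution on $\mathcal C$, and draw $X\sim N(\theta,I_j)$. Let $a(X)$ be the posterior mean of an analyst whose prior is uniform on $\mathcal C$.

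\begin{lemma}\label{l:code}
There is a universal $c_0>0$ such that the following hold for all large $j$. First, $|a(X)-X|\le11j^{1/2}$ except with probability $e^{-c_0j}$. Second, there is an event $\mathcal G$, determined by $(\mathcal C,X)$, with $\Pr(\mathcal G)\ge c_0j^{-1/2}$. On $\mathcal G$, conditionally on $(\mathcal C,X)$:
\begin{description}
\item[(i)] $|a(X)-\theta|^2$ lies outside any given interval of length $j/8$ with probability at least $1/14$;
\item[(ii)] for a unit vector $u$ determined by $(\mathcal C,X)$, the contrast $u^\top\theta$ lies outside any given interval of length $0.85j^{1/2}$ with probability at least $1/14$.
\end{description}
\end{lemma}

\begin{proof}
Put
\[
q_l=c_l-\tfrac34X,\qquad \ell_l=\exp\big(|X|^2/8-|X-c_l|^2/2\big),\qquad \Lambda=\sum_l\ell_l .
\]
Thus $2^j\ell_l$ is the ratio of the $N(c_l,I_j)$ density to the $N(0,4I_j)$ density at $X$. Given $(\mathcal C,X)$, the vector $q=\theta-\frac34X$ equals $q_l$ with probability $\ell_l/(1+\Lambda)$. With the remaining probability $1/(1+\Lambda)$ it is drawn from $N(0,\frac34I_j)$. The analyst's mean satisfies
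\[
\bar q:=a(X)-\tfrac34X=\sum_l\ell_lq_l/\Lambda .
\]

Condition on how $\theta$ was selected. Then $X\sim N(0,4I_j)$, and each $q_l$ is centred normal with covariance $\frac34I_j$ or $\frac{21}4I_j$. By the chi-squared Chernoff bound and a union bound, the event
\[
\mathcal B=\{\max_l|q_l|^2\le100j,\ |X|^2\le16j\}
\]
fails with exponentially small probability. On $\mathcal B$ we have $|\bar q|\le10j^{1/2}$ and $|a(X)-X|\le11j^{1/2}$.

Let $\mathcal G$ be the event that $\mathcal B$ holds and that, for some $l$,
\begin{equation}\label{e:good}
1\le\ell_l\le2,\qquad 0.74j\le|q_l|^2\le0.76j,\qquad \sum_{i\ne l}\ell_i\le4,\qquad \sum_{i\ne l}\ell_i|q_i^\top q_l|\le4|q_l| .
\end{equation}
With probability $1/2$, $\theta$ is selected from $\mathcal C$. Condition on its being $c_l$. Then $\log\ell_l$ is a sum of $j$ i.i.d.\ continuous variables with mean $4/8-1/2=0$ and finite variance. By the nonlattice local limit theorem \citep{Stone}, the first condition in \eqref{e:good} has probability asymptotic to a positive multiple of $j^{-1/2}$. The second fails with exponentially small probability.

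Given $(c_l,X)$, the other points are still independent $N(0,3I_j)$. For $i\ne l$ and $g\ge0$, Bayes' formula gives
\[
\E\{\ell_ig(q_i)\mid c_l,X\}=2^{-j}\int g\,dN(0,\tfrac34I_j).
\]
By Markov's inequality, each of the last two conditions in \eqref{e:good} fails with conditional probability at most $1/4$. Hence $\Pr(\mathcal G)\ge c_0j^{-1/2}$.

On $\mathcal G$, take the first $l$ satisfying \eqref{e:good}. We have $\Lambda\le6$, so the atom $q_l$ and the normal component each have conditional probability at least $1/7$. For large $j$,
\[
\bar q^\top q_l\ge(|q_l|^2-4|q_l|)/6\ge j/10 .
\]
Consider $|a(X)-\theta|^2-|\bar q|^2=|q|^2-2\bar q^\top q$. At the atom it is at most $0.56j$. Under the normal component it has mean $0.75j$ and variance $O(j)$, so it is at least $0.7j$ with probability at least $1/2$. The gap $0.14j$ exceeds $j/8$, which proves (i). For (ii), take $u=q_l/|q_l|$. At the atom $u^\top q\ge0.86j^{1/2}$, while under the normal component $u^\top q\le0$ with probability $1/2$.
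\end{proof}

Now let $d^{2/3}\le j\le d$. Place independent copies of this construction on $B=\lfloor d/j\rfloor$ disjoint blocks of coordinates. On the remaining coordinates, set $\theta=0$ and use a point prior at zero. The analyst's prior is the product of these priors. The probability that $\mathcal G$ occurs in at least one block is at least
\begin{equation}\label{e:blocks}
1-(1-c_0j^{-1/2})^B\ge c_1\min(1,dj^{-3/2}),
\end{equation}
for a universal $c_1>0$. Also $\kappa\le12$, except with probability exponentially small in $d^{2/3}$. This is negligible compared with \eqref{e:blocks}.

For (B), take $j=\lceil\max(416\eta d,d^{2/3})\rceil$. When $\kappa\le12$, the event $|\tilde S-S|\le\eta(1+\kappa)$ places $|a(X)-\theta|^2$ in a known interval of length at most $52\eta d\le j/8$. Given the codes and $X$, the blocks of $\theta$ are independent. Select the first block in which $\mathcal G$ occurs, and condition also on all other blocks of $\theta$ and on any randomization. By Lemma~\ref{l:code}(i), the estimator fails with conditional probability at least $1/14$.

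Thus, for fixed codes, every estimator has average failure probability at least $1/14$ times the conditional probability that $\kappa\le12$ and $\mathcal G$ occurs in some block. For some choice of the codes, this conditional probability is at least its mean. Together with \eqref{e:blocks}, this proves (B).

For (C), take $j=\lceil\max(6\eta^2d,d^{2/3})\rceil$, so that $2\eta d^{1/2}\le0.85j^{1/2}$. Let $u(X)$ be the vector of Lemma~\ref{l:code}(ii) in the first block where $\mathcal G$ occurs, and a fixed unit vector if there is none. The same argument applies. \qed

\section{Proof of Theorem~\ref{t:avg}}

(A) Put prior masses at $0$ and $(d/k)^{1/2}e_1$ in the ratio $1:e^{d/2}$, where $e_1$ is the first coordinate vector. After $k$ observations, the posterior probability $w$ of the second point has log odds $(dk)^{1/2}e_1^\top\bar X_k$. At $\theta=\pm k^{-1/2}e_1$, these log odds are $d^{1/2}$ times a $N(\pm1,1)$ variable. Therefore
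\[
\frac{k}{k+M(k)}=\frac{\E\{w(d^{1/2}\mp1)^2+1-w\}}{2d}\longrightarrow\frac{\Phi(\pm1)}2\qquad(d\to\infty),
\]
and the expression does not depend on $k$. The two limits differ by more than $1/3$. For large $d$, an estimator with error at most $1/6$ thus identifies the sign. Any test of the sign from $n$ observations has average error probability at least $\Phi(-\sqrt{n/k})$.

(B) Write $X=\theta+\Sigma^{1/2}Z$, $g=a(X)-\theta$ and $U=\E_\theta D$. Write the posterior covariance as $\Sigma^{1/2}A\Sigma^{1/2}$. For a log-concave prior, the inequality of \citet{BL} gives $0\preceq A\preceq I$. The Jacobian of $g$ with respect to $Z$ is $\Sigma^{1/2}A$, and $\|\Sigma\|_{\rm op}\le\omega$. The Gaussian Poincar\'e inequality gives
\[
\Var|g|^2\le4\E|A\Sigma^{1/2}g|^2\le4\omega U .
\]
Put $f=\Sigma^{1/2}g$. This is a Lipschitz function of $Z$ with Jacobian $\Sigma A$ and divergence $V$, and $\E|f|^2\le\omega U$. The second-order Stein identity \citep{BZ} states that
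$\E(Z^\top f-\operatorname{div}f)^2=\E|f|^2+\E\tr\{(\nabla f)^2\}$.
Hence $\E(Z^\top f-V)^2\le\omega U+\omega^2$. By the Poincar\'e inequality again,
\[
\Var(Z^\top f)\le\E|f+A\Sigma Z|^2\le2\omega U+2\omega^2 .
\]
Since $D=|g|^2+Z^\top f-(Z^\top f-V)$, its standard deviation is at most $(3+\sqrt2)\{\omega(U+\omega)\}^{1/2}$. Divide by $2\tau$, and use $U=2\tau\bar S$ and $\omega\le\tau$. \qed

\section{Proof of Theorem~\ref{t:iid}}

Let $\beta$ be the maximum in the statement, and put $e_k=u_k^\top(\hat\theta_k-\theta)$. The recursion changes only the component of $\hat\theta_k-\theta$ along $u_k$, replacing $e_k$ by $(1-\gamma)e_k+\gamma u_k^\top(T_{k+1}-\theta)$. Since $T_{k+1}$ is independent of the past and $1-(1-\gamma)^2\ge\gamma$,
\[
\E|\hat\theta_{k+1}-\theta|^2\le\E|\hat\theta_k-\theta|^2-\gamma\E e_k^2+\gamma^2\tr\Gamma/d_1 .
\]
Summing over $k$ and using $\E|\hat\theta_n-\theta|^2=\tau_n$ gives
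\[
\frac1m\sum_{k=n}^{n+m-1}\E e_k^2\le\tau_n\Big(\frac1{m\gamma}+\frac{n\gamma}{d_1}\Big)\le2\tau_n\beta^2 .
\]
In this range $\tau_n\le2\tau_k$, so the average of $\E|e_k|/\tau_k^{1/2}$ is at most $2\beta$. Next, $D_k-\hat D_k=2|v_k|e_k+Q_k$, where
\[
Q_k=|\bar T_k-\theta|^2-\frac{\tr\hat\Gamma_k}{k}=\frac1{k(k-1)}\sum_{i\ne l}(T_i-\theta)^\top(T_l-\theta).
\]
Terms from distinct unordered pairs are uncorrelated, so $\E Q_k^2=2\tr(\Gamma^2)/\{k(k-1)\}\le4\tau_k^2/d_1$. The average in the theorem is therefore at most $4\beta+2d_1^{-1/2}\le6\beta$. \qed

\end{document}
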